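# A polynomial simplex method for semidefinite programs of Leontief type

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semidefinite programs with $r(r+1)/2$ equality constraints are studied under a sign condition of Leontief type. The cost matrix and the matrix of right-hand sides are positive definite. The class contains the linear-quadratic regulator, with or without multiplicative noise. A pivot rule is given for the primal simplex method which moves between extreme points and exchanges one vector of the basis at a time. The worst-case number of pivots is polynomial in $r$ and in the logarithm of a condition number, and doubly logarithmic in the accuracy. For a feasible problem the bound includes the search for a starting extreme point. By contrast, the rule of the most negative eigenvalue can need a number of pivots exponential in the length of the data, even for matrices of order three. Exact linear algebra is assumed.

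**Keywords** Semidefinite programming · Simplex method · Extreme points · Leontief systems · Polynomial pivot rule

## 1 Introduction

Simplex-type methods for semidefinite programming were introduced by Pataki [1] and Lasserre [2]. Zhadan [3] gave a version which is particularly close to the method of linear programming. At an extreme point, a linear system determines the dual variables. One vector with negative reduced cost then enters the basis, and a ratio test gives the next extreme point. The paper [3] asserts convergence, but does not estimate the number of pivots. We know of no published worst-case polynomial estimate for a method of this kind on a non-polyhedral class of problems.

An extreme point of rank $r$ is called *regular* in [3] if the number of constraints is $m=r(r+1)/2$. The basic case of that paper is the one in which all extreme points are regular. This is a much stronger hypothesis than nondegeneracy in linear programming. By a theorem of Barvinok [4], it cannot hold on a nonempty bounded feasible set when $2\le r<n$, where $n$ is the order of the matrices. It is therefore natural to ask which problems satisfy it, and whether the simplex method is efficient on them.

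We answer the second question for problems which satisfy a sign condition analogous to that of Leontief substitution systems [5]. For $r\ge2$ these are exactly the problems which remain regular when artificial variables of a natural form are added (Proposition 3). Moreover, every semidefinite program is projectively equivalent to one of them near a regular, strictly complementary solution (Proposition 4).

The main result is a two-phase simplex method which solves every feasible problem of this class to relative accuracy $\varepsilon$ in
$$O\big(r^3\ln\kappa+r\ln\ln(3/\varepsilon)\big)$$
pivots. Here $\kappa$ bounds the normalized data, the inverse of the cost matrix and the optimal value. No perturbation or genericity is needed. Each pivot has the form used in [3], and only the choice of the entering vector is new. A pivot requires two linear systems of order $m$ and one symmetric eigenvalue problem, all of which we assume to be solved exactly.

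For linear Leontief systems, the simplex method is known to be strongly polynomial on Markov decision processes with a fixed discount [6] or deterministic transitions [7]. Without such restrictions the classical rules take exponentially many steps [8]. Our result needs neither restriction.

In control problems a basis is a stabilizing feedback, and a pivot changes it by a matrix of rank one. Replacing the whole feedback at once gives the iteration of Kleinman [9] and Hewer [10], extended to resolvent positive operators in [11]. The global estimates for that iteration in [12,13] are polynomial in condition numbers, rather than in their logarithms.

Two ideas are borrowed. The sign condition is a rectangular version of the property which defines cross-positive maps and $Z$-transformations [14,15]. The proof of our main inequality follows the error analysis of balanced truncation [16], especially its stochastic form in [17, Theorem II.4]. We give an algebraic version which uses only the sign condition.

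Sections 2 and 3 describe the problem and its extreme points. Section 4 gives the pivot rule, and Section 5 proves the main inequality. The pivots are counted in Section 6. Section 7 treats the search for a starting point.

We write $\mathbb S^n$ for the symmetric matrices of order $n$, and put $M_1\bullet M_2=\operatorname{tr}(M_1^TM_2)$ and $M[z]=z^TMz$. A semicolon joins blocks in a column. The adjoint of a linear map $L$ is $L^*$, and $L^{-*}$ is the inverse of $L^*$. All constants hidden in $O(\cdot)$ are absolute.

## 2 The Leontief problem and its optimality conditions

Let $1\le r<n$, let $\mathcal A:\mathbb S^n\to\mathbb S^r$ be linear, and let $J$ be a given $r\times n$ matrix of rank $r$. Consider the problem
$$\min\ C\bullet X,\qquad \mathcal A(X)=B,\quad X\succeq0. \tag{1}$$
It has $m=r(r+1)/2$ scalar constraints.

**Definition 1** Problem (1) is a *Leontief problem* if $C\succ0$, $B\succ0$ and
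$$\mathcal A(zz^T)[v]\le0\qquad\text{whenever}\quad v^TJz=0. \tag{2}$$

In a linear Leontief system each column is nonpositive outside one designated coordinate. Condition (2) says that the column $\mathcal A(zz^T)$ is nonpositive on the orthogonal complement of $Jz$. It holds for the maps
$$\mathcal A(X)=JXJ^T-\Phi(X),\qquad \mathcal A(X)=-FXJ^T-JXF^T-\Phi(X),$$
where $F$ is arbitrary and $\Phi$ is any linear map preserving positive semidefiniteness. With $\Phi(X)=\sum_lF_lXF_l^T$, these are the covariance constraints of linear-quadratic control in discrete and in continuous time.

Splitting into matrices of rank one, we obtain from (2) that
$$X\succeq0,\quad P\succeq0,\quad P\bullet JXJ^T=0\quad\Longrightarrow\quad P\bullet\mathcal A(X)\le0. \tag{3}$$
Fix a matrix $Z$ whose $n-r$ columns form a basis of $\ker J$. By (3),
$$Z^T\mathcal A^*(P)Z\preceq0\qquad\text{for all }P\succeq0. \tag{4}$$

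The dual problem is to maximize $B\bullet P$ subject to $V(P):=C-\mathcal A^*(P)\succeq0$. For feasible $X$ and any $P$ we have $C\bullet X=B\bullet P+V(P)\bullet X$. Thus $X$ is optimal if $V(P)\succeq0$ and $V(P)\bullet X=0$.

Unless stated otherwise, (1) is a feasible Leontief problem. Its level sets are compact because $C\succ0$, so its optimal value $f_*$ is attained at an extreme point. We put $q=\min\{r,n-r\}$.

## 3 Bases and extreme points

A *basis* is an $n\times r$ matrix $K$ with $JK=I$. It defines two mutually adjoint operators on $\mathbb S^r$,
$$L_K(P)=K^T\mathcal A^*(P)K,\qquad L_K^*(Y)=\mathcal A(KYK^T).$$
The following property of such operators is known [14,15]. We include the short proof.

**Proposition 1** *For a basis $K$ the following are equivalent:*

(a) *$L_K(P)\succ0$ for some $P\succeq0$;*

(b) *$L_K^*(Y)\succ0$ for some $Y\succeq0$;*

(c) *$L_K$ is invertible, and $L_K^{-1}$ and $L_K^{-*}$ preserve positive semidefiniteness.*

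*Proof* By (3), $L_K(P)\bullet Y\le0$ whenever $P,Y\succeq0$ and $P\bullet Y=0$.

Assume (a). After a small perturbation we may take $P\succ0$. Suppose that $L_K(E)\succeq0$ but $E\not\succeq0$. Choose $t>0$ so that $E+tP$ is positive semidefinite and singular, and take $x\ne0$ in its kernel. Then $L_K(E+tP)[x]\le0$, although $L_K(E+tP)\succ0$. Hence $L_K(E)\succeq0$ implies $E\succeq0$. Applied to $\pm E$, this also shows that $L_K$ is injective. The assertion about $L_K^{-*}$ follows from self-duality of the cone, so (c) holds.

The same argument derives (c) from (b). For the converses take $P=L_K^{-1}(I)$ and $Y=L_K^{-*}(I)$. □

We call a basis with these properties *feasible*. This notion does not depend on $B$. The maps in (c) are open, so they also preserve positive definiteness.

**Proposition 2** *Every feasible $X$ satisfies $JXJ^T\succ0$. The extreme points of the feasible set are exactly the matrices*
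$$X(K)=K\,L_K^{-*}(B)\,K^T,$$
*where $K$ is a feasible basis. All of them are regular.*

*Proof* If $JXJ^T[v]=0$, then (3) gives $B[v]\le0$, so $v=0$. In particular, every feasible point has rank at least $r$.

The rank $k$ of an extreme point $X$ satisfies $k(k+1)/2\le m$ [18], so $k=r$. Put $Y=JXJ^T$ and $K=XJ^TY^{-1}$. Then $JK=I$ and $X=KYK^T$, and $K$ is feasible by Proposition 1(b).

Conversely, let $K$ be feasible. Since $L_K^*$ is invertible, $X(K)$ is the only feasible point whose range lies in that of $K$. It is therefore extreme. □

The next two propositions relate condition (2) to regularity. Introduce artificial variables by
$$\hat X=\begin{bmatrix}X&W\\W^T&T\end{bmatrix}\in\mathbb S^{n+r},\qquad \hat{\mathcal A}(\hat X)=\mathcal A(X)+JW+W^TJ^T. \tag{5}$$

**Proposition 3** *Let $r\ge2$ and $B\succ0$, and let $\mathcal A$ be any linear map. Condition (2) holds if and only if every solution of $\hat{\mathcal A}(\hat X)=B$, $\hat X\succeq0$, has rank at least $r$.*

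*Proof* If (2) holds, then it also holds for $\hat{\mathcal A}$ with $\hat J=[J,0]$, and the first part of Proposition 2 applies.

Suppose instead that $v^TJz_1=0$ and $\mathcal A(z_1z_1^T)[v]>0$. Perturbing $z_1$ within the hyperplane $v^TJz=0$, we may assume $Jz_1\ne0$. Add small vectors $z_2,\dots,z_{r-1}$ so that the vectors $x_i=Jz_i$ form a basis of $v^\perp$ and $X=\sum z_iz_i^T$ still satisfies $\mathcal A(X)[v]>0$. After a common scaling, $\mathcal A(X)[v]=B[v]$. Then $B-\mathcal A(X)=\sum(x_iy_i^T+y_ix_i^T)$ for some vectors $y_i$. The matrix $\sum[z_i;y_i][z_i;y_i]^T$ is a solution of rank less than $r$. □

**Proposition 4** *Let an arbitrary semidefinite program have an optimal regular extreme point of rank $r<n$ and an optimal dual slack matrix of rank $n-r$. Then, for some $\delta>0$, its feasible points with optimality gap below $\delta$ are mapped onto the feasible set of a Leontief problem by a projective transformation which preserves ranks and the order of objective values.*

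*Proof* After a congruence the optimal point is $\operatorname{diag}(I,0)$ and the slack matrix is $V_*=\operatorname{diag}(0,I)$. The gap is then $\operatorname{tr}X_{22}$. By regularity the constraints can be written as $X_{11}+\Psi(X_{12},X_{22})=I$, with $\Psi$ linear.

The map $X\mapsto X/(1-\delta^{-1}\operatorname{tr}X_{22})$ takes the set in question onto the positive semidefinite solutions of
$$X_{11}+\Psi(X_{12},X_{22})-\delta^{-1}(\operatorname{tr}X_{22})I=I.$$
Apply the invertible map $M\mapsto M-\frac{\operatorname{tr}M}{2r}I$ to both sides, and write the result as $\mathcal A(X)=I/2$. For $z=[x;u]$ and a unit vector $v\perp x$ we have
$$\mathcal A(zz^T)[v]\le-\frac{|x|^2}{2r}+a\big(|x||u|+|u|^2\big)-\frac{|u|^2}{2\delta},$$
where $a$ depends only on $\Psi$. For small $\delta$ this gives (2) with $J=[I,0]$.

Finally, $\mathcal A^*(I)[z]=|x|^2/2$ when $u=0$. Hence $C=V_*+t\mathcal A^*(I)$ is positive definite for small $t>0$. On the new feasible set $C\bullet X$ differs from $\operatorname{tr}X_{22}$ by a constant. □

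## 4 Pivoting

Let $K$ be a feasible basis. Its dual variable is
$$P=P(K)=L_K^{-1}(K^TCK)\succ0.$$
For $V=V(P)$ we have $K^TVK=0$, and so $C\bullet X(K)=B\bullet P$. Put
$$H=Z^TVZ,\qquad G=Z^TVK,\qquad R=G^TH^{-1}G.$$
The matrix $H$ is positive definite by (4), and
$$V[Kx+Zu]=2u^TGx+H[u]. \tag{6}$$

For any basis $K'$ we have $L_{K'}(P)=K'^TCK'-K'^TVK'$. If $K'$ is feasible, this gives
$$L_{K'}\big(P-P(K')\big)=-K'^TVK'. \tag{7}$$
If $K'^TVK'\preceq0$, then $K'$ is automatically feasible by Proposition 1(a), and $P(K')\preceq P$ by (7). This applies to $K^+=K-ZH^{-1}G$, because
$$V[K^+x+Zu]=H[u]-R[x]. \tag{8}$$

If $G\ne0$, then $K^+$ has a strictly smaller objective value than $K$. If $G=0$, then $V\succeq0$ and $K$ is optimal. Fix an optimal basis $K_*$, and mark the quantities belonging to it by an asterisk. Since $V_*\succeq0$, identity (7) gives $P(K)\succeq P_*$ for every feasible $K$.

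We measure progress by the potential
$$\varphi(K)=\ln\det P(K)-\ln\det P_*\ge0.$$
It controls the relative error, since
$$P_*\preceq P(K)\preceq e^{\varphi(K)}P_*,\qquad C\bullet X(K)\le e^{\varphi(K)}f_*. \tag{9}$$

The gradient of $\ln\det P$ is $P^{-1}$. This suggests choosing the entering vector as if the right-hand side were $P^{-1}$ instead of $B$.

**The pivot rule.** Given a feasible basis $K$:

1. Compute $P$, $G$ and $H$. If $G=0$, stop.
2. Solve $L_K^*(Y)=P^{-1}$.
3. Find the largest $\theta$, and a vector $w$, such that $GYG^Tw=\theta Hw$ and $H[w]=1$.
4. Put $f=Zw$, $g=G^Tw$ and $K'=K-fg^T$.

By (6),
$$V[K'x+ft]=t^2-(g^Tx)^2\qquad(t\in\mathbb R). \tag{10}$$
Also $Y[g]=\theta>0$, so $g\ne0$. Hence $K'$ is feasible, $P(K')\preceq P$, and the objective strictly decreases.

This step is a pivot in the sense of [3]. Write $X(K')=K'Y'K'^T$, and put $\alpha=Y'[g]$ and $h=f-\alpha^{-1}KY'g$. Then
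$$X(K')=K\big(Y'-\alpha^{-1}Y'gg^TY'\big)K^T+\alpha hh^T,\qquad V[h]=-1.$$
Thus $X(K')=X(K)+\alpha(K\,\Delta Y\,K^T+hh^T)$, where $\Delta Y$ is determined by the constraints. The matrix in parentheses in the display is positive semidefinite and annihilates $g$. So $h$ is the entering vector, and $\alpha$ is exactly the step given by the ratio test.

In [3] the entering vector is the eigenvector for the most negative eigenvalue of $V$. That choice is not polynomial.

**Example 1** Let $n=3$, $r=2$, $J=[I,0]$, $\mathcal A(X)=JXJ^T$, $C=I$ and $B=\operatorname{diag}(1,\beta)$ with $\beta>1$. A basis has the form $K=[I;k^T]$, and then $P=I+kk^T$ and $V=\operatorname{diag}(-kk^T,1)$. The rule of [3] takes $h=[k/|k|;0]$ and $\Delta Y=-kk^T/|k|^2$. The ratio test gives
$$\alpha=|k|^2/B^{-1}[k],\qquad k'=k-\alpha B^{-1}k.$$
Start from $k=[1;1]$, where $\varphi=\ln3$. After $j$ pivots $k=\big(\frac{\beta-1}{\beta+1}\big)^j[(-1)^j;1]$, and the relative error is $\big(\frac{\beta-1}{\beta+1}\big)^{2j}$. Accuracy $\varepsilon$ therefore needs at least $\frac{\beta-1}{4}\ln\frac1\varepsilon$ pivots. This is exponential in the length of an integer $\beta$.

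## 5 Comparison of two bases

A change of basis also changes the operator $L_K$, which may be arbitrarily ill-conditioned. The following inequality bounds the effect without any condition number. In this section $P$, $R$ and $H$ are arbitrary matrices satisfying the stated hypotheses.

**Proposition 5** *Let $K$ be a feasible basis and let $JU=0$. Let $P\succ0$, $R\succeq0$, $H\succeq0$ and $c\in\{0,1\}$ satisfy*
$$\mathcal A^*(P)[Kx+Uu]\ge-cR[x]-H[u]\qquad\text{for all }x,u. \tag{11}$$
*Put $D=L_K^{-1}(R)$ and $\eta^2=4r\,D\bullet P^{-1}$. Assume $c\eta^2<1$, and put $\gamma=\eta/\sqrt{1-c\eta^2}$. Then for every feasible basis $\tilde K=K+UM$ and every $\tilde B\succeq0$, the matrix $\tilde Y=L_{\tilde K}^{-*}(\tilde B)$ satisfies*
$$\Big|\sqrt{R\bullet\tilde Y}-\sqrt{D\bullet\tilde B}\Big|\le\gamma\sqrt{M^THM\bullet\tilde Y}. \tag{12}$$

*Proof* We may replace $R$ by $R+tI$ and let $t\downarrow0$ at the end, so assume $D\succ0$. Choose a basis $v_1,\dots,v_r$ of $\mathbb R^r$ and numbers $\sigma_i>0$ such that
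$$P=\sum_iv_iv_i^T,\qquad D=\sum_i\sigma_i^2v_iv_i^T.$$
We use the coordinates $x_i=v_i^Tx$, and call a matrix $\sum e_iv_iv_i^T$ diagonal with entries $e_i$. Put $\psi_i=\mathcal A^*(v_iv_i^T)$. By (2),
$$\psi_i[z]\le0\qquad\text{if }(Jz)_i=0. \tag{13}$$
Let $S=\sum\sigma_iv_iv_i^T$ and $s=\sum\sigma_i$. The Cauchy inequality gives $2s\le\eta$.

*Step 1.* We show that the diagonal matrix $T=2sS/(1-4cs^2)$ satisfies
$$\mathcal A^*(T)[Kx+Uu]\ge R[x]-\gamma^2H[u]. \tag{14}$$
Fix $x$ and $u$. Define $x^r=x$ and
$$x_i^{j-1}=\frac{\sigma_i-\sigma_j}{\sigma_i+\sigma_j}\,x_i^j,\qquad j=r,\dots,1.$$
Then $x_i^j=0$ for $j<i$, and in particular $x^0=0$. Put $z^j=Kx^j+Uu$ and
$$t_{ij}=\frac{\sigma_i^2}{\sigma_j}\psi_i[z^j-z^{j-1}]+\sigma_j\psi_i[z^j+z^{j-1}].$$

If $j<i$, then $t_{ij}\le0$ by (13). If $j=i$, the parallelogram identity and (13) give
$$t_{ii}=2\sigma_i\big(\psi_i[z^i]+\psi_i[z^{i-1}]\big)\le2\sigma_i\psi_i[z^i].$$
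If $j>i$, we use the identity
$$t_{ij}=2\sigma_i\big(\psi_i[z^j]-\psi_i[z^{j-1}]\big)+\sigma_j^{-1}\psi_i\big[\sigma_i(z^j-z^{j-1})-\sigma_j(z^j+z^{j-1})\big].$$
Its last term is nonpositive by (13) and the definition of $x^{j-1}$. Summing over $j$, we obtain $\sum_jt_{ij}\le2\sigma_i\psi_i[z^r]$.

Now sum over $i$, and use $L_K(D)=R$ and (11). This gives
$$2\mathcal A^*(S)[Kx+Uu]\ge\sum_j\Big(\frac{R[x^j-x^{j-1}]}{\sigma_j}-c\sigma_jR[x^j+x^{j-1}]-4\sigma_jH[u]\Big).$$
Let $\mu=\sum_jR[x^j-x^{j-1}]^{1/2}$. By the Cauchy inequality the first terms add up to at least $\mu^2/s$. Since $x^0=0$, we have $R[x^j]\le\mu^2$ for all $j$, and hence $R[x^j+x^{j-1}]\le4\mu^2$. The right-hand side is therefore at least
$$s^{-1}(1-4cs^2)R[x]-4sH[u].$$
This proves (14). Note also that $T\succeq2D$, because $s\ge\sigma_i$.

*Step 2.* Let $E',E''\succ0$ be diagonal. Their parallel sum $E$ is the diagonal matrix with $1/e_i=1/e_i'+1/e_i''$. If $E'Jz'=E''Jz''$, then
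$$\mathcal A^*(E)[z'+z'']\ge\mathcal A^*(E')[z']+\mathcal A^*(E'')[z'']. \tag{15}$$
This analogue of an inequality of Ando [19] follows from (13) and the identity
$$e_i'\psi_i[z']+e_i''\psi_i[z'']=e_i\psi_i[z'+z'']+\frac{\psi_i[e_i'z'-e_i''z'']}{e_i'+e_i''}.$$

*Step 3.* Write $\varrho=R\bullet\tilde Y$, $d=D\bullet\tilde B$ and $\omega=M^THM\bullet\tilde Y$. Fix $0<\lambda<1$. We shall use the inequality
$$R[x'+x'']\le R[x']/\lambda+R[x'']/(1-\lambda).$$

First let $E$ be the parallel sum of $E'=D/\lambda$ and $E''=T/(1-\lambda)$, so that $E\preceq D/\lambda$. Split $x=x'+x''$ with $E'x'=E''x''$. Apply (15) to $z'=Kx'$ and $z''=Kx''+Uu$. Together with (14), this gives
$$\mathcal A^*(E)[Kx+Uu]\ge R[x]-\frac{\gamma^2}{1-\lambda}H[u].$$
Put $u=Mx$ and take the inner product of the resulting matrix inequality with $\tilde Y$. The left-hand side becomes $E\bullet\tilde B\le d/\lambda$. Hence
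$$\varrho\le d/\lambda+\gamma^2\omega/(1-\lambda).$$

Next define a diagonal $E'$ by requiring that $D$ be the parallel sum of $E'$ and $E''=T/(1-\lambda)$. This is possible because $T\succeq2D$, and it gives $E'\succeq D$. Apply (15) to $z'=Kx+Uu$ and $z''=Kx''-Uu$, where $E''x''=E'x$. We obtain
$$\mathcal A^*(E')[Kx+Uu]\le R[x+x'']-\frac{R[x'']-\gamma^2H[u]}{1-\lambda}\le\frac{R[x]}{\lambda}+\frac{\gamma^2H[u]}{1-\lambda}.$$
As before, this implies
$$d\le\varrho/\lambda+\gamma^2\omega/(1-\lambda).$$

Taking the infimum over $\lambda$ in the two estimates gives $\sqrt\varrho\le\sqrt d+\gamma\sqrt\omega$ and $\sqrt d\le\sqrt\varrho+\gamma\sqrt\omega$. □

## 6 The number of pivots

We return to the notation of Section 4. Let $K_0,K_1,\dots$ be the bases generated by the pivot rule, and put $\varphi_k=\varphi(K_k)$. If the method stops, we continue the sequence by its last term. Hypothesis (11) will always be checked through the inequality $\mathcal A^*(P)=C-V\succeq-V$.

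**Theorem 1** *For a Leontief problem and any feasible starting basis,*
$$\varphi_k-\varphi_{k+1}\ge\frac1q\min\Big\{\frac1{200r},\ \frac{\varphi_k}5\Big\}. \tag{16}$$
*Consequently, for $0<\varepsilon<1$ we have $\varphi_k\le\varepsilon$ and $C\bullet X(K_k)\le e^\varepsilon f_*$ as soon as*
$$k\ge200\,rq\,\varphi_0+5q\ln(1/\varepsilon).$$

*Proof* Consider a pivot from $K$ to $K'$. We first bound its gain in terms of $\theta$, and then bound $\theta$ in terms of $\varphi(K)$.

Put $\delta=(P-P(K'))\bullet P^{-1}$. Concavity of $\ln\det$ gives $\varphi(K)-\varphi(K')\ge\delta$. By (10), Proposition 5 applies to the basis $K'$ and the matrix $P$, with $U=f$ and $c=0$, and with $gg^T$ and $1$ in place of $R$ and $H$. By (7), $D=P-P(K')$, so $\gamma=2\sqrt{r\delta}$.

Take $\tilde K=K=K'+fg^T$ and $\tilde B=P^{-1}$. Then $\tilde Y=Y$, and (12) gives $\sqrt\theta\le\sqrt\delta+2\sqrt{r\delta\theta}$. Thus
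$$\varphi(K)-\varphi(K')\ge\frac{\theta}{(1+2\sqrt{r\theta})^2}. \tag{17}$$

Let $\tau=R\bullet Y$. This is the sum of the eigenvalues in step 3 of the rule. At most $q$ of them are nonzero, so $\theta\ge\tau/q$. We claim that
$$\tau\le\frac1{132r}\quad\Longrightarrow\quad\varphi(K)\le3\tau. \tag{18}$$

By (6), $V[Kx+Zu]\le R[x]+2H[u]$. Hence Proposition 5 applies to $K$ and $P$, with $U=Z$ and $c=1$, and with $2H$ in place of $H$. Here $D\bullet P^{-1}=\tau$, so $\eta^2\le1/33$ and $\gamma^2\le1/32$.

Take $\tilde K=K_*=K+ZM$ and $\tilde B=P^{-1}$. With $\varrho=R\bullet\tilde Y$ and $\omega=M^THM\bullet\tilde Y$, we obtain $\sqrt\varrho\le\sqrt\tau+\frac14\sqrt\omega$. By (7), (6) and the Cauchy inequality,
$$(P-P_*)\bullet P^{-1}=-K_*^TVK_*\bullet\tilde Y\le2\sqrt{\varrho\omega}-\omega\le2\sqrt{\tau\omega}-\frac\omega2\le2\tau.$$
So the eigenvalues of $I-P^{-1}P_*$ are nonnegative and have sum at most $2\tau$. It follows that $\varphi(K)\le-\ln(1-2\tau)\le3\tau$, which proves (18).

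In all cases, therefore,
$$\theta\ge\theta_0:=q^{-1}\min\{1/(132r),\ \varphi(K)/3\}.$$
The right-hand side of (17) increases with $\theta$, and $(1+2\sqrt{r\theta_0})^2<3/2$. This proves (16).

There are at most $200rq\varphi_0$ pivots with $\varphi_k\ge1/(40r)$. Each later pivot multiplies $\varphi_k$ by at most $1-1/(5q)$. Together with (9), this gives the last assertion. □

The number $\tau$ is available at each pivot, so (18) is also a stopping test.

For rational data and a rational starting basis, $\varphi_0$ is bounded by a polynomial in their length. Indeed, $P(K_0)$ solves a linear system with these data. Also $P_*\succeq\mu I$ whenever $V(\mu I)\succeq0$, because $L_{K_*}(P_*-\mu I)=K_*^TV(\mu I)K_*$. One may take $\mu=\lambda_{\min}(C)/\max\{1,\|\mathcal A^*(I)\|\}$.

Near the solution the convergence is faster. The region in which this happens also depends on no condition number.

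**Theorem 2** *There are absolute constants $c_0,c_1>0$ such that, for a Leontief problem, $\varphi_k\le c_0/r$ implies*
$$\varphi_{k+q}\le c_1rq^2\varphi_k^2.$$
*Hence, from any feasible basis and for $0<\varepsilon<1$, the method reaches $\varphi_k\le\varepsilon$ within*
$$O\big(q\,(r\varphi_0+\ln(2r)+\ln\ln(3/\varepsilon))\big)$$
*pivots.*

*Proof* Put $\bar\varphi=\varphi_k$ and $\rho=\sqrt{r\bar\varphi}$. We take $c_0$ small, so that $\rho$ is small. Let $K=K_*+ZM$ be a feasible basis with $\varphi(K)\le\bar\varphi$. By (9) and (4),
$$P_*\preceq P\preceq(1+2\bar\varphi)P_*,\qquad H_*\preceq H\preceq(1+2\bar\varphi)H_*.$$
The number $e=(P-P_*)\bullet P_*^{-1}$ lies between $\varphi(K)$ and $2\varphi(K)$. Define two norms on $(n-r)\times r$ matrices by
$$\|N\|_*^2=N^TH_*N\bullet Y_*,\qquad\|N\|_K^2=N^THN\bullet Y,$$
where $Y_*=L_{K_*}^{-*}(P_*^{-1})$.

We first compare these norms. Let $\tilde Y=L_K^{-*}(P_*^{-1})$. By (7), $e=M^TH_*M\bullet\tilde Y$. Apply Proposition 5 to $K_*$, $P_*$ and $H_*$, with $U=Z$, $c=0$, $\tilde K=K$ and $\tilde B=P_*^{-1}$, and with an arbitrary matrix $aa^T$ in place of $R$. It gives
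$$\big|\tilde Y[a]^{1/2}-Y_*[a]^{1/2}\big|\le2\sqrt{re}\;Y_*[a]^{1/2}.$$
Thus $\tilde Y$ lies between $(1-O(\rho))Y_*$ and $(1+O(\rho))Y_*$. The same holds for $Y$, since $(1+2\bar\varphi)^{-1}\tilde Y\preceq Y\preceq\tilde Y$. Consequently,
$$\|\cdot\|_K=(1+O(\rho))\|\cdot\|_*,\qquad\|M\|_*^2=(1+O(\rho))\,e. \tag{19}$$

Next we show that $N=H^{-1}G$ is close to $M$. Put $M^+=M-N$, so that $K^+=K_*+ZM^+$. By (8), Proposition 5 applies to $K^+$, $P$, $R$ and $H$, with $U=Z$ and $c=0$. Here $D=P-P(K^+)$ and $D\bullet P^{-1}\le\varphi(K)$, so $\gamma\le2\rho$.

Take $\tilde K=K_*$ and $\tilde B=P_*^{-1}$, and put $d=D\bullet P_*^{-1}$ and $\omega=M^{+T}HM^+\bullet Y_*$. We have $d\le e$. By (7) and (8), $e=R\bullet Y_*-\omega$. Hence
$$d+\omega\le R\bullet Y_*\le(\sqrt d+2\rho\sqrt\omega)^2.$$
It follows that
$$\|M^+\|_*\le\sqrt\omega\le\frac{4\rho\sqrt d}{1-4\rho^2}=O(\rho\sqrt{\bar\varphi}). \tag{20}$$

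Let $d_j(\cdot)$ be the distance in the norm $\|\cdot\|_*$ to the matrices of rank at most $j$. The pivot replaces $M$ by
$$M'=M-wg^T=(N-ww^THN)+M^+.$$
The vector $H^{1/2}w$ is a leading left singular vector of $H^{1/2}NY^{1/2}$. So, in the norm $\|\cdot\|_K$, the distance from $N-ww^THN$ to the matrices of rank at most $j$ equals the distance from $N$ to those of rank at most $j+1$. With (19) and (20), this gives
$$d_j(M')\le d_{j+1}(M)+O(\rho\sqrt{\bar\varphi}).$$

This estimate holds for every pivot from $K_k$ onwards, and $d_q$ vanishes identically. After $q$ pivots we therefore have $\|M\|_*=d_0(M)=O(q\rho\sqrt{\bar\varphi})$. The first assertion follows from (19).

For the second, use Theorem 1 until $\varphi_k\le\min\{c_0/r,\ 1/(2c_1rq^2)\}$. From then on, every $q$ pivots replace $c_1rq^2\varphi_k$ by at most its square. □

Theorem 2 also bounds the cost of a warm start. A change of $B\succ0$ needs no pivots. If $C$ is replaced by a matrix between $e^{-t}C$ and $e^tC$, then every $P(K)$ changes within the same factors. The old optimal basis then has $\varphi_0\le2rt$ in the new problem.

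## 7 Finding a starting extreme point

By linear changes of variables we may assume that $B=I$ and $JJ^T=I$. Let $\kappa\ge2$ satisfy
$$\|\mathcal A^*(I)\|\le\kappa,\qquad\kappa^{-1}I\preceq C\preceq\kappa I,\qquad f_*\le\kappa, \tag{21}$$
where the norm is the spectral norm.

In the first phase we apply the pivot rule to the extension (5), with
$$\hat J=[J,0],\qquad\hat C=\operatorname{diag}(C,64\kappa^3I),\qquad\hat K_0=[J^T;\kappa I].$$
We perform $\lceil200r^3\ln(130\kappa^6)+5r\rceil$ pivots, or stop earlier at an optimum. The second phase starts from the upper $n\times r$ block of the last basis.

**Theorem 3** *Let (1) be a feasible Leontief problem with $B=I$ and $JJ^T=I$, let (21) hold, and let $0<\varepsilon<1$. The two-phase method finds an extreme point with $C\bullet X\le e^\varepsilon f_*$ in*
$$O\big(r^3\ln\kappa+q\ln\ln(3/\varepsilon)\big)$$
*pivots. The same estimate can be attained without knowing a bound on $f_*$.*

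*Proof* The extension is a Leontief problem, and its value of $q$ is $r$. We have
$$L_{\hat K_0}(I)=J\mathcal A^*(I)J^T+2\kappa I\succeq\kappa I.$$
Thus $\hat K_0$ is feasible. Since $\hat K_0^T\hat C\hat K_0\preceq(\kappa+64\kappa^5)I$, its dual variable is at most $(1+64\kappa^4)I$.

Put $\mu=1/(2\kappa^2)$. The value of the form $\hat C-\hat{\mathcal A}^*(\mu I)$ at $[z;y]$ is at least
$$(\kappa^{-1}-\mu\kappa-\mu)|z|^2+(64\kappa^3-\mu)|y|^2\ge0.$$
So the optimal dual variables of both problems are at least $\mu I$. The starting potential of the extension is therefore at most $r\ln(130\kappa^6)$. By Theorem 1, the first phase ends with potential at most $1/e<\ln2$.

Padding with zeros shows that the optimal value of the extension is at most $f_*$. The last point $\hat X$ therefore satisfies $\hat C\bullet\hat X\le2\kappa$. For its blocks this gives $\operatorname{tr}X\le2\kappa^2$ and $\operatorname{tr}T\le1/(32\kappa^2)$. Hence $\|W\|^2\le\operatorname{tr}X\operatorname{tr}T\le1/16$, and
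$$\mathcal A(X)=I-JW-W^TJ^T\succeq\tfrac12I,\qquad C\bullet X\le2\kappa. \tag{22}$$

Let $K$ be the upper block of the last basis. Then $JK=I$ and $X=K(JXJ^T)K^T$. By (22) and Proposition 1(b), $K$ is feasible for (1). Moreover,
$$\tfrac12\operatorname{tr}P(K)\le P(K)\bullet\mathcal A(X)=C\bullet X\le2\kappa.$$
Thus $\varphi(K)\le r\ln(8\kappa^3)$, and Theorem 2 gives the stated estimate.

If no bound on $f_*$ is known, begin with the least $\kappa\ge2$ satisfying the first two conditions in (21). Square $\kappa$ and repeat the first phase until (22) holds. This happens at the latest when $\kappa\ge f_*$. The logarithms of the trial values form a geometric progression, so the total number of pivots has the same order. □

## 8 Conclusion

On Leontief problems the semidefinite simplex method, with one entering vector and the ordinary ratio test, needs only polynomially many pivots. The decisive change is to choose the entering vector using the right-hand side $P^{-1}$.

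We have not proved a global polynomial bound for all regular problems. Proposition 4 reduces them to the Leontief case only near a strictly complementary solution, and it uses that solution.

For the irregular problems of [3], no rule with one entering vector can succeed in general. Consider
$$\min\ \operatorname{tr}T,\qquad X=\begin{bmatrix}I_3&N^T\\N&T\end{bmatrix}\succeq0,\qquad N_{11}=N_{22},\quad N_{12}=-N_{21},$$
where $N$ has size $2\times3$. There are eight constraints, the level sets are bounded, and the optimal value is zero. The extreme points are those with $T=NN^T$. They have rank three and are nondegenerate, so the problem is quasi-regular in the sense of [3].

A pivot with one entering vector changes $N$ by a matrix of rank at most one. The left $2\times2$ block of this change has rows $(a,b)$ and $(-b,a)$, so its determinant $a^2+b^2$ vanishes and the block is zero. Starting from $N=[I_2,0]$, the objective therefore never falls below $2$. The convergence assertion of [3] thus needs an additional hypothesis at irregular points.
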